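# A short convergence proof for the primal–dual hybrid gradient method with a strongly convex primal function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Kong, Liu and Shen gave a condition on the step sizes and the extrapolation parameter under which the primal–dual hybrid gradient method converges. Their theorem concerns finite-dimensional convex–concave problems with bilinear coupling that have a saddle point and a strongly convex primal function. We give a short proof of it. After a shift of the dual iterate, a sum of two squared Euclidean distances decreases, and the parameter condition is used only once, in the Cauchy–Schwarz inequality. No block matrices are needed. The same argument covers equality in the condition and a somewhat larger parameter range.

*2020 Mathematics Subject Classification.* 90C25, 65K05, 65K15.

*Key words and phrases.* Primal–dual hybrid gradient method, saddle-point problem, strong convexity, Fejér monotonicity.

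## 1. Introduction

We study the saddle-point problem

$$
\min_{x\in X}\max_{y\in Y}\ \Phi(x,y):=g(x)+\langle Ax,y\rangle-f^*(y). \tag{1.1}
$$

Here $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ are closed convex sets and $A\in\mathbb R^{m\times n}$. The functions $g$ and $f^*$ are proper, closed and convex, with domains meeting $X$ and $Y$ respectively. We assume that $g$ is strongly convex on $X$ with modulus $\gamma>0$ and that a saddle point exists.

Given step sizes $\tau,\sigma>0$ and an extrapolation parameter $\alpha\in\mathbb R$, the primal–dual hybrid gradient (PDHG) method is

$$
\begin{cases}
x^{k+1}=\arg\min_{x\in X}\left\{\Phi(x,y^k)+\frac1{2\tau}\|x-x^k\|^2\right\},\\[3pt]
y^{k+1}=\arg\max_{y\in Y}\left\{\Phi\big(x^{k+1}+\alpha(x^{k+1}-x^k),y\big)-\frac1{2\sigma}\|y-y^k\|^2\right\}.
\end{cases}\tag{1.2}
$$

For $\alpha=0$ this is the method of Zhu and Chan [13], analyzed under strong convexity by He, You and Yuan [5]. For $\alpha=1$, Chambolle and Pock [2] proved convergence without strong convexity when $\tau\sigma\|A\|^2<1$, and Condat [3] included equality in finite dimensions. Zhang, Kong, Liu and Shen [12, Theorem 4.4] connected the two cases. Their theorem states that $(x^k,y^k)$ converges to a saddle point if

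$$
\frac1{\tau\sigma}\ \ge\ \left(\alpha^2+\frac{(1-\alpha)^2}{\gamma\tau}\right)\|A\|^2 .\tag{1.3}
$$

Later results on general $\alpha$ do not contain this theorem. Without strong convexity, Banert, Upadhyaya and Giselsson [1] treat $\alpha>1/2$ with $\tau\sigma\|A\|^2<4/(1+2\alpha)$. Upadhyaya [11] treats $0<\alpha\le1/2$ under a bound on $\tau\sigma\|A\|^2$ that tends to zero with $\alpha$, whereas (1.3) permits $\tau\sigma\|A\|^2=1/\alpha$ when $\alpha=1/(1+\gamma\tau)$. Tapia-Riera, Castera and Papadakis [10] allow any nonnegative extrapolation for weakly convex–strongly concave problems, but assume boundedness and semi-algebraicity to obtain convergence of the whole sequence.

The only earlier argument we know for the whole range (1.3) is that of [12], which follows the contraction approach of [5, 6]. It writes (1.2) as a variational inequality with a nonsymmetric block matrix $Q$. It splits $Q$ into a symmetric matrix $H$ and a remainder, and estimates the remainder. It then bounds the decrease of the $H$-distance using a further block matrix $G$. Both $H$ and $G$ couple $x$ with $y$, and their definiteness has to be deduced from (1.3).

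We avoid these steps by measuring the distance to a saddle point $(x^*,y^*)$ from a different point. We replace the dual iterate by

$$
z^{k+1}=y^k+\sigma A\big[(x^{k+1}-x^*)-\alpha(x^k-x^*)\big]
$$

and show that $\tau^{-1}\|x^k-x^*\|^2+\sigma^{-1}\|z^k-y^*\|^2$ is nonincreasing. The substitution removes $\alpha$ from the optimality conditions and makes the terms containing $A$ cancel. A single term of the wrong sign remains, and (1.3) is what the Cauchy–Schwarz inequality needs to absorb it.

For $\alpha=1$ the shift is known. In that case $z^k$ is the dual variable of the TriPD algorithm of Latafat, Freris and Patrinos [7], who prove Fejér monotonicity in this diagonal metric when $\tau\sigma\|A\|^2<1$. Fercoq [4, Section 3] also uses that form to simplify the analysis of the Chambolle–Pock method. The expansion of squares below is the usual one for hybrid proximal extragradient methods [9], and the closing cluster-point argument is Opial's [8]. Our contribution is the shift for general $\alpha$ and the resulting reduction of the theorem to one Cauchy–Schwarz estimate.

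Section 2 records the optimality conditions, and Section 3 states the hypotheses. Section 4 contains the proof, and Section 5 concludes. The Appendix gives an example that limits the parameter range.

## 2. Preliminaries

We use the Euclidean norm for vectors and the spectral norm for matrices, so $\|A\|^2=\|A^TA\|$. Let $\varphi$ equal $g$ on $X$ and $+\infty$ elsewhere, and let $\psi$ equal $f^*$ on $Y$ and $+\infty$ elsewhere. Both functions are proper, closed and convex. Their subdifferentials are therefore monotone and have closed graphs.

A pair $(x^*,y^*)$ is a saddle point of (1.1) if and only if

$$
-A^Ty^*\in\partial\varphi(x^*),\qquad Ax^*\in\partial\psi(y^*).\tag{2.1}
$$

The subproblems in (1.2) have unique solutions, characterized by

$$
\frac{x^k-x^{k+1}}{\tau}-A^Ty^k\in\partial\varphi(x^{k+1}),\tag{2.2}
$$

$$
\frac{y^k-y^{k+1}}{\sigma}+A\big((1+\alpha)x^{k+1}-\alpha x^k\big)\in\partial\psi(y^{k+1}).\tag{2.3}
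$$

## 3. Parameter conditions

**Assumption.** Problem (1.1) has a saddle point, and $g-\frac\gamma2\|\cdot\|^2$ is convex on $X$, where $\gamma>0$.

Monotonicity of $\partial(\varphi-\frac\gamma2\|\cdot\|^2)$ then gives

$$
\langle \xi-\xi',x-x'\rangle\ge\gamma\|x-x'\|^2\qquad\text{for }\xi\in\partial\varphi(x),\ \xi'\in\partial\varphi(x').\tag{3.1}
$$

The parameters $\tau,\sigma>0$ and $\alpha\in\mathbb R$ are required to satisfy

$$
\sigma\|A\|^2\left(\alpha^2\tau+\frac{(1-\alpha)^2}{\mu}\right)\le1\qquad\text{for some }\mu\in(0,2\gamma).\tag{3.2}
$$

**Remarks.**

- The choice $\mu=\gamma$ is exactly (1.3), including equality. Allowing every $\mu<2\gamma$ adds nothing to the length of the proof.
- In the copy of [12] that we consulted, the displayed parameter condition has $\gamma$ where (1.3) has $\gamma\tau$. This is a misprint. Formulas (3.3) and (3.4) of that paper, and its examples $\alpha=0$ and $\alpha=1/2$, all correspond to (1.3). Without the factor $\tau$ the theorem is false, as the Appendix shows.

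## 4. Theoretical analysis

Let $(x^k,y^k)$ be generated by (1.2), and fix a saddle point $(x^*,y^*)$. Put $e^k=x^k-x^*$ and, for $k\ge1$,

$$
z^{k}=y^{k-1}+\sigma A(e^{k}-\alpha e^{k-1}),\qquad V_k=\frac1\tau\|e^k\|^2+\frac1\sigma\|z^k-y^*\|^2.\tag{4.1}
$$

**Lemma 4.1.** *Under the Assumption and (3.2), for every $k\ge1$,*

$$
V_k-V_{k+1}\ \ge\ (2\gamma-\mu)\|e^{k+1}\|^2+\frac1\sigma\|z^k-y^k\|^2.\tag{4.2}
$$

*Proof.* By (4.1),

$$
\frac{z^k-z^{k+1}}{\sigma}+Ax^{k+1}=\frac{y^{k-1}-y^k}{\sigma}+A\big((1+\alpha)x^k-\alpha x^{k-1}\big),
$$

and this vector lies in $\partial\psi(y^k)$ by (2.3). Compare (2.2) and this inclusion with (2.1). By (3.1) and the monotonicity of $\partial\psi$,

$$
\begin{aligned}
\tfrac1\tau\langle x^k-x^{k+1},x^{k+1}-x^*\rangle-\langle Ae^{k+1},y^k-y^*\rangle&\ \ge\ \gamma\|e^{k+1}\|^2,\\
\tfrac1\sigma\langle z^k-z^{k+1},y^k-y^*\rangle+\langle Ae^{k+1},y^k-y^*\rangle&\ \ge\ 0.
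\end{aligned}
$$

Add the two inequalities, so that the terms containing $A$ cancel. The identity $2\langle a-b,c-d\rangle=\|a-d\|^2-\|b-d\|^2-\|a-c\|^2+\|b-c\|^2$ turns the sum into

$$
V_k-V_{k+1}\ \ge\ 2\gamma\|e^{k+1}\|^2+\frac1\tau\|x^{k+1}-x^k\|^2+\frac1\sigma\|z^k-y^k\|^2-\frac1\sigma\|z^{k+1}-y^k\|^2.\tag{4.3}
$$

For the last term, (4.1), the Cauchy–Schwarz inequality and (3.2) give, in that order,

$$
\begin{aligned}
\frac1\sigma\|z^{k+1}-y^k\|^2
&=\sigma\big\|A\big(\alpha(x^{k+1}-x^k)+(1-\alpha)e^{k+1}\big)\big\|^2\\
&\le\sigma\|A\|^2\left(\alpha^2\tau+\frac{(1-\alpha)^2}{\mu}\right)\left(\frac1\tau\|x^{k+1}-x^k\|^2+\mu\|e^{k+1}\|^2\right)\\
&\le\frac1\tau\|x^{k+1}-x^k\|^2+\mu\|e^{k+1}\|^2 .
\end{aligned}
$$

Together with (4.3), this is (4.2). ∎

**Theorem 4.2.** *Suppose that the Assumption holds and that $\tau,\sigma>0$ and $\alpha\in\mathbb R$ satisfy (1.3) or, more generally, (3.2). Then, from every starting point, the sequence $(x^k,y^k)$ generated by (1.2) converges to a saddle point of (1.1).*

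*Proof.* By (4.2), the nonnegative sequence $V_k$ is nonincreasing. It therefore converges, and (4.2) forces $e^k\to0$ and $z^k-y^k\to0$. With these limits, the two formulas in (4.1) show respectively that

$$
y^k-y^{k-1}\to0\qquad\text{and}\qquad \lim_{k\to\infty}\|y^k-y^*\|\ \text{ exists and is finite}.\tag{4.4}
$$

In particular, $(y^k)$ has a subsequence converging to some $\bar y$. Passing to the limit along it in (2.2) and (2.3) gives $-A^T\bar y\in\partial\varphi(x^*)$ and $Ax^*\in\partial\psi(\bar y)$. Thus $(x^*,\bar y)$ is a saddle point.

The saddle point fixed at the start was arbitrary, so (4.4) also holds with $\bar y$ in place of $y^*$. Hence $\|y^k-\bar y\|$ converges, and the subsequence shows that its limit is $0$. Therefore $(x^k,y^k)\to(x^*,\bar y)$. ∎

**Remark.** When equality holds in (1.3), the matrix $G$ of [12] is singular, and so is $H$ if $\alpha=1$. The passage from (4.21) to (4.22) in that paper then needs an additional argument. Here equality needs no separate treatment, because the weights in (4.1) and (4.2) stay positive.

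## 5. Conclusions

For problem (1.1) with a saddle point and a strongly convex primal function, convergence of PDHG under (1.3) follows from one substitution, monotonicity of the subdifferentials and one Cauchy–Schwarz estimate. The decreasing quantity is a sum of two squares, so no matrix has to be symmetrized or shown to be definite. The proof also allows $\gamma$ in (1.3) to be replaced by any $\mu\in(0,2\gamma)$.

## Appendix

The following example is not used in the proof. Let $X=Y=\mathbb R$ and $\Phi(x,y)=\frac\gamma2x^2+xy$, whose only saddle point is $(0,0)$. With $\alpha=0$, the method (1.2) reads

$$
x^{k+1}=\frac{x^k-\tau y^k}{1+\gamma\tau},\qquad y^{k+1}=y^k+\sigma x^{k+1}.
$$

If $\sigma=2\gamma+4/\tau$, then $(x^k,y^k)=(-1)^k(1,\sigma/2)$ satisfies this recursion and does not converge. This has two consequences.

1. For any $\mu>2\gamma$, the choice $\tau=4/(\mu-2\gamma)$ gives $\sigma=\mu$, so the inequality in (3.2) holds. Theorem 4.2 therefore does not extend to any $\mu>2\gamma$. We make no claim about $\mu=2\gamma$.
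2. For $\gamma=16$, $\tau=1/4$ and $\sigma=48$, we have $1/(\tau\sigma)=1/12>1/\gamma$. The factor $\tau$ in the denominator $\gamma\tau$ of (1.3) therefore cannot be omitted.
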